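# Quickest Change Detection With 1-Bit Measurements Over a Noisy Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor compares each sample with an adaptive threshold and sends the resulting bit, uncoded, through a noisy channel. A remote detector, which sees neither the bits nor the thresholds, must detect a change in the law of the samples. We determine the optimal first-order delay in single-letter form. Below a critical noise level it equals the noiseless delay: in a standard Gaussian example, 32% of the bits can be flipped at no first-order cost. Our procedure, Veto-CUSUM, uses threshold adaptation as its channel code. It needs no feedback when the post-change parameter is known, and feedback of vanishing rate when it is unknown. Without feedback, an unknown parameter can have a first-order price. We give a criterion for this price to vanish, and show that regular continuous families violate it on every noisy link. For flip probability $p$, the price has order $p^2$ in a case natural for scalar parameters, and order $1/\log^2(1/p)$ in a case natural for vector parameters.

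## I. Introduction

Quickest change detection seeks a rule that reacts quickly to a change in a data stream and rarely raises a false alarm [2]–[4]. Xie and Cardone [1] studied it for a sensor that keeps one bit per sample, the result of a comparison with a threshold. Their procedure tunes the threshold to a running estimate of the post-change parameter. At average run length $\gamma$, it attains the optimal first-order delay $\log\gamma/K$, where $K$ is the largest Kullback–Leibler (KL) divergence that one bit can carry.

One usually keeps a single bit because it has to be transmitted. The analysis in [1] needs every bit to arrive intact, since the detector recomputes each threshold from earlier bits. After one transmission error, it may no longer know what the next bit means. Recent work on controlled sensing [5]–[7] likewise assumes that the detector knows the sensing actions. Decentralized detection with local memory [8] assumes error-free links, and [9] treats lost packets and queueing. We ask what adaptive quantization can achieve when the link makes errors.

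The closest result concerns fixed-length testing over a noisy channel. Sreekumar and Gündüz [10, Remark 4] let the sensor observe a whole block and then encode one bit, which says whether the block is typical. The Stein exponent is then the minimum of a source divergence and a channel divergence. Our sensor has no encoder, so one threshold must serve for both measuring and signalling. Our scheme borrows the typicality message of [10] and the protection of a special message from [11]. Its division into segments is similar in spirit to the relaying protocol of [12].

The contributions and outline are as follows.

1. Section II gives the model and a lower bound $\log\gamma/K_W$ on the delay (Theorem 1).
2. Section III presents Veto-CUSUM and shows that it attains this bound (Theorem 2).
3. Section IV treats an unknown parameter without feedback. Theorem 3 gives the criterion for keeping the noiseless delay, and Theorem 4 gives the order of the loss.
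4. Section V works out Gaussian and Poisson examples.

## II. Problem Setup and Preliminaries

The samples $X_1,X_2,\ldots$ are independent. They have a known parameter $\theta_0$ up to and including a change-point $\kappa\ge0$, and a parameter $\theta\in\Theta_1$ afterwards. At time $t$ the sensor picks $\tau_t\in\mathcal T$ and obtains $B_t=1$ if $X_t\le\tau_t$, and $B_t=-1$ otherwise.

Let $q(\theta,\tau)$ be the probability of the bit $1$, and let $f(\tau)=q(\theta_0,\tau)$. Write $D$ for KL divergence and $\mathrm{kl}(u,v)$ for its Bernoulli version, and set
$$
\mathsf{KL}(\theta,\tau)=\mathrm{kl}(q(\theta,\tau),f(\tau)),\qquad K(\theta)=\max_{\tau\in\mathcal T}\mathsf{KL}(\theta,\tau).
$$
We assume the following throughout.

**(A1)** The sets $\Theta_1\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R$ are compact. The functions $q$ and $f$ are continuous on $\Theta_1\times\mathcal T$ and $\mathcal T$, with values in $[\delta,1-\delta]$ for some $\delta>0$. Also, $K>0$ on $\Theta_1$.

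The *link* is a memoryless channel $W$ from $B_t$ to an output $Y_t$ in a finite set $\mathcal Y$. Its output laws $W_1$ and $W_{-1}$ are distinct and have full support. An example is the binary symmetric channel $\mathrm{BSC}(p)$ with $0<p<1/2$.

When the bit equals $1$ with probability $u$, let $Q_u$ be the joint law of bit and output, and let $r_u$ be the law of the output. If a law $\Pi$ on $\{\pm1\}\times\mathcal Y$ has bit marginal $u$, the chain rule gives
$$
D(\Pi\|Q_w)=\mathrm{kl}(u,w)+D(\Pi\|Q_u).\tag{1}
$$

The two ends share a clock and may share a random seed $U$. A *procedure* consists of a threshold policy, defined for all $t$, and a stopping time $\mathsf T\ge1$ of the filtration $\sigma(U,Y^t)$.

- *Without feedback*, $\tau_t$ is a function of $(U,B^{t-1})$.
- *With feedback*, it may also depend on $Y^{t-1}$.

Let $\mathscr F_t=\sigma(U,B^t,Y^t)$. The average run length (ARL) is $\mathsf E_\infty[\mathsf T]$, and Lorden's worst-case average detection delay is
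$$
\mathrm{WADD}_\theta=\sup_{\kappa\ge0}\operatorname{ess\,sup}\mathsf E^\theta_\kappa[(\mathsf T-\kappa)^+\mid\mathscr F_\kappa].
$$
We require an ARL of at least $\gamma$ and write $\nu=\log\gamma$.

Define
$$
\mathsf V(\theta,\tau)=\max_{\tau'\in\mathcal T}D\big(r_{q(\theta,\tau)}\,\|\,r_{f(\tau')}\big),\tag{2}
$$
$$
K_W(\theta)=\max_\mu\ \min\Big\{\int\mathsf{KL}(\theta,\tau)\,\mu(d\tau),\ \int\mathsf V(\theta,\tau)\,\mu(d\tau)\Big\},\tag{3}
$$
where $\mu$ ranges over probability measures on $\mathcal T$. By convexity, the maximum in (2) is attained at an extreme threshold. The maximum in (3) is attained on the boundary of a planar convex hull, so two atoms suffice. Since $u\mapsto r_u$ is injective, $K_W(\theta)>0$.

**Theorem 1 (Lower Bound).** *Fix $\theta\in\Theta_1$. Every procedure with ARL at least $\gamma$, even one that has feedback and knows $\theta$, satisfies*
$$
\mathrm{WADD}_\theta\ge(1-o(1))\frac{\log\gamma}{K_W(\theta)}\qquad(\gamma\to\infty).
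$$

All our lower bounds come from one lemma. Fix a procedure with ARL at least $\gamma$, and let $m=\lceil\nu^2\rceil<\gamma$. As in Lai [4], there is a $\kappa$ such that
$$
\mathsf P_\infty(\mathsf T>\kappa)>0,\qquad \mathsf P_\infty(\mathsf T\le\kappa+m\mid\mathsf T>\kappa)\le m/\gamma.\tag{4}
$$
Indeed, otherwise $\mathsf E_\infty[\mathsf T]\le m\sum_{j\ge0}\mathsf P_\infty(\mathsf T>jm)<m\sum_{j\ge0}(1-m/\gamma)^j=\gamma$.

Let $\mathbb P^\theta$ and $\mathbb P^\infty$ be $\mathsf P^\theta_\kappa$ and $\mathsf P_\infty$ conditioned on $\{\mathsf T>\kappa\}$. Call $\mathscr F_\kappa$ the *history*, and number the later samples $t=1,2,\ldots$. Put $N=\min\{\mathsf T-\kappa,m\}$, so that $\mathbb E^\theta N\le\mathrm{WADD}_\theta$.

A *forgery* of $\theta$ is built as follows. Draw a history from $\mathbb P^\infty$ and start two copies of the sensor from it. They have bits $B_t,B'_t$ and thresholds $\tau_t,\tau'_t$, and they share the outputs $Y_t$. Given everything before time $t$, the pair $(B_t,Y_t)$ must have law $Q_{q(\theta,\tau_t)}$, and $B'_t$ may be coupled to this pair in any way. Thus $(B,Y)$ has law $\mathbb P^\theta$. Let $\Pi_t$ be the conditional law of $(B'_t,Y_t)$ given everything before time $t$.

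**Lemma 1 (Cost of a Forgery).** *If $\mathrm{WADD}_\theta\le C_0\nu$ for a constant $C_0$, then every forgery of $\theta$ satisfies*
$$
\mathbb E\sum_{t\le N}D(\Pi_t\|Q_{f(\tau'_t)})\ge\nu-O(\log\nu).\tag{5}
$$

*Proof.* We compare two laws. The first is that of the history and $(B'_t,Y_t)_{t\le N}$ in the forgery. The second is that of the history and $(B_t,Y_t)_{t\le N}$ under $\mathbb P^\infty$.

The histories have the same distribution, and $\{t\le N\}$ is determined by the history and the earlier outputs. Given its own past, the next pair has law $Q_{f(\tau'_t)}$ in the second case. In the first case, its law is a conditional average of $\Pi_t$. By the chain rule and convexity, the divergence of the first law from the second is at most the left side of (5).

By Markov's inequality, $\{\mathsf T\le\kappa+m\}$ has probability at least $1-C_0/\nu$ under the first law. By (4), it has probability at most $m/\gamma$ under the second. By data processing, the divergence is at least $(1-C_0/\nu)\log(\gamma/m)-\log2$. ∎

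*Proof of Theorem 1.* We may assume that $\mathrm{WADD}_\theta\le\nu/K_W(\theta)$. We use two forgeries.

In the first, $B'_t=B_t$. The summand in (5) is then $\mathsf{KL}(\theta,\tau_t)$.

In the second, $B'_t$ is drawn from the posterior $Q_{f(\tau'_t)}(\cdot\mid Y_t)$. The summand is then
$$
D\big(r_{q(\theta,\tau_t)}\|r_{f(\tau'_t)}\big)\le\mathsf V(\theta,\tau_t).\tag{6}
$$

In both forgeries, $(\tau_t)$ and $N$ have their joint $\mathbb P^\theta$ law. Let $\mu(A)=\mathbb E^\theta\sum_{t\le N}\mathbf 1\{\tau_t\in A\}/\mathbb E^\theta N$. Then
$$
\nu-O(\log\nu)\le\mathbb E^\theta N\cdot\min\Big\{\int\mathsf{KL}\,d\mu,\int\mathsf V\,d\mu\Big\}\le\mathrm{WADD}_\theta\cdot K_W(\theta).\qquad∎
$$

*Remark 1.* Suppose that the thresholds are fixed in advance or dictated by the detector. Then $\tau'_t=\tau_t$ in (6), so the same proof replaces $K_W$ by
$$
K_{\rm det}(\theta)=\max_\tau D(r_{q(\theta,\tau)}\|r_{f(\tau)}).
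$$
On every link, $K_{\rm det}<K$. Any improvement on $K_{\rm det}$ must come from threshold changes that the detector cannot observe directly.

## III. Proposed Method

The sensor uses informative thresholds as long as its own bits look like post-change bits. When they stop doing so, it *vetoes*: it moves the threshold so as to make the outputs unlike what the detector is waiting for. A false alarm then requires either misleading samples or channel noise that overrides the veto. These are the two terms in (3). After a true change a veto is rare, so it costs no first-order delay.

The link can also make one post-change parameter look like another. We measure the cost of this by
$$
\psi(u,v)=\min\{D(\Pi\|Q_u):\ \Pi\text{ has bit marginal }u\text{ and output marginal }r_v\}.
$$
Such minimizations also arise in zero-rate distributed testing [13]. The minimizer is unique by strict convexity, and $\psi(u,u)=0$. Let
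$$
L=\max_{b=\pm1}D(W_{-b}\|W_b),\qquad \chi=\max_{b=\pm1}\chi^2(W_{-b}\|W_b).
$$
For $\mathrm{BSC}(p)$, we have $L\le\log(1/p)$ and $\chi\le1/p$.

**Lemma 2 (Properties of $\psi$).** *Let $u,v\in[\delta,1-\delta]$ and $g=|u-v|$.*

*(i) If the marginals of $\Pi$ are within total variation $\eta$ of two given laws, then some law with exactly those marginals is within $2\eta$ of $\Pi$. Consequently, $\psi$ is continuous.*

*(ii) $\psi(u,v)\le\min\{Lg,\ \chi g^2/\delta\}$.*

*(iii) For $\mathrm{BSC}(p)$ and $g\ge2ep$, we have $\psi(u,v)\ge\frac g2\log\frac{g}{2ep}$.*

*Proof.* (i) Replace each coordinate by a maximally coupled copy with the required law. Continuity follows because $D(\Pi\|Q_u)$ is uniformly continuous in $(\Pi,u)$ for $u\in[\delta,1-\delta]$.

(ii) Couple a bit $B'$ of law $u$ monotonically with a bit $B$ of law $v$, and send $B$ through $W$. The bits disagree with probability $g$, and only when $B'$ takes one particular value $b$. Let $w\ge\delta$ be the probability of that value. The law $\Pi$ of $(B',Y)$ satisfies
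$$
D(\Pi\|Q_u)=w\,D\big((1-\tfrac gw)W_b+\tfrac gwW_{-b}\,\|\,W_b\big).
$$
Convexity bounds this by $Lg$. The inequality $D\le\chi^2$ bounds it by $\chi g^2/w$.

(iii) Under any feasible $\Pi$, bit and output differ with probability $\varphi\ge g-p\ge g/2$. By data processing, $D(\Pi\|Q_u)\ge\mathrm{kl}(\varphi,p)\ge\varphi\log\frac{\varphi}{ep}$. The last expression increases for $\varphi\ge p$. ∎

A *codebook* is a list of $J$ plans with a common period $k$. Plan $j$ has a reference parameter $\theta_j\in\Theta_1$. For each slot $s=1,\ldots,k$, it has a sensing threshold $\tau_j(s)$ and a veto threshold $\upsilon_j(s)$. Put $q_j(s)=q(\theta_j,\tau_j(s))$ and
$$
\alpha_{ij}=\frac1k\sum_s\big[\mathsf{KL}(\theta_i,\tau_i(s))+\psi(q_i(s),q_j(s))\big],\qquad
\beta_{ij}=\frac1k\sum_sD\big(r_{q_j(s)}\|r_{f(\upsilon_i(s))}\big).
$$
The *rate* of plan $j$ is
$$
R_j=\begin{cases}\min\{\alpha_{jj},\beta_{jj}\}&\text{with feedback},\\ \min_i\min\{\alpha_{ij},\beta_{ij}\}&\text{without feedback}.\end{cases}\tag{7}
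$$

**Algorithm 1: Veto-CUSUM.** The inputs are a codebook, tolerances $\epsilon,\eta>0$, and integers $n_0,M,\ell$. Time is divided into frames of $n=n_0+Mk\ell$ samples. A frame consists of a pilot of $n_0$ samples and $M$ segments. Each segment runs $\ell$ times through the $k$ slots. Set $S=0$, and do the following afresh in every frame.

1. In the pilot, the sensor cycles through a fixed grid of thresholds, and a label $i$ is estimated. With feedback, $i$ is computed from the outputs and is known at both ends. Without feedback, the sensor computes it from its bits.
2. The sensor uses the thresholds $\tau_i(s)$. A segment *passes the sensor's check* if, in every slot $s$, the fraction of ones is within $\eta$ of $q_i(s)$. After the first segment that fails, the sensor uses $\upsilon_i(s)$ for the rest of the frame.
3. A segment *matches* $j$ if, in every slot $s$, the empirical law of the outputs is within total variation $\eta$ of $r_{q_j(s)}$. Let $A_j$ be the event that all segments match $j$. With feedback, $A_j$ also requires $i=j$.
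4. With $G_j=(M-1)k\ell(R_j-\epsilon/2)$, the detector computes
$$
Z=\log\Big(\frac12+\frac1{2J(M+1)}\sum_je^{G_j}\mathbf 1_{A_j}\Big).
$$
It updates $S\leftarrow S^++Z$ and stops if $S\ge\nu$.

Step 4 is a CUSUM of e-values in the sense of [14]. Let $\rho(\theta,\theta')=\max_\tau|q(\theta,\tau)-q(\theta',\tau)|$.

**Lemma 3 (ARL and WADD of Veto-CUSUM).** *For every $\epsilon>0$ there is an $\eta_0>0$, depending only on $(\epsilon,\delta,W)$, with the following property. Let $\eta\le\eta_0$. Take a codebook with $\min_jR_j\ge2\epsilon$ whose reference parameters form an $\eta/4$-net of $(\Theta_1,\rho)$. Then the pilot, $M$ and $\ell$ can be chosen independently of $\gamma$ so that the ARL is at least $\gamma$ and*
$$
\mathrm{WADD}_\theta\le\frac{\nu}{R(\theta)-\epsilon}+C,\qquad R(\theta)=\min\{R_j:\rho(\theta,\theta_j)\le\eta/2\}.
$$
*The constant $C$ depends on neither $\gamma$ nor $\theta$.*

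*Proof.* *Step 1. A pre-change frame.* Condition on the pilot, and let $i$ be its label. We use the method of types [15, Ch. 11]. The empirical law of $\ell$ independent draws from a law $Q$ on $a$ letters lies in a set $\mathcal S$ with probability at most $(\ell+1)^a\exp(-\ell\inf_{\Pi\in\mathcal S}D(\Pi\|Q))$.

If $\Pi$ has marginals $q_i(s)$ and $r_{q_j(s)}$, then (1) gives
$$
D(\Pi\|Q_{f(\tau_i(s))})\ge\mathsf{KL}(\theta_i,\tau_i(s))+\psi(q_i(s),q_j(s)).
$$
By Lemma 2(i) and uniform continuity, we can choose $\eta_0$ so that relaxing both marginals by $\eta\le\eta_0$ lowers this bound by at most $\epsilon/4$. We choose it so that the same holds for $D(\cdot\|r_{f(\upsilon)})$, for every $\upsilon\in\mathcal T$. This choice does not involve the codebook.

For large $\ell$, the following bounds then hold conditionally on the earlier segments:

- A sensing segment passes the sensor's check and matches $j$ with probability at most $e^{-k\ell(\alpha_{ij}-\epsilon/2)}$.
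- A veto segment matches $j$ with probability at most $e^{-k\ell(\beta_{ij}-\epsilon/2)}$.

On $A_j$, either no segment fails the sensor's check, or one of the $M$ segments is the first to fail. In each of these $M+1$ cases, every other segment is of one of the two kinds above. By (7),
$$
\mathsf P_\infty(A_j)\le(M+1)e^{-G_j},\qquad\text{and hence}\qquad \mathsf E_\infty[e^Z]\le1.
$$

*Step 2. A post-change frame.* Fix $\zeta>0$. By uniform continuity, there is a finite grid on which the maximal difference of $q(\theta,\cdot)$ and $q(\theta',\cdot)$ approximates $\rho(\theta,\theta')$ within $\eta/16$, for all $\theta,\theta'$. A long enough pilot estimates $q(\theta,\cdot)$ on this grid within $\eta/16$, with probability at least $1-\zeta$ for every $\theta$. The outputs serve as well as the bits, because $u\mapsto r_u$ is affine and injective.

Let $i$ be the label of the reference parameter closest to these estimates in the maximum norm. When the estimates are this accurate, $\rho(\theta,\theta_i)\le\eta/2$. Given such a label, Chebyshev's inequality shows that for large $\ell$ all segments pass the sensor's check and match $i$, with probability at least $1-\zeta$. Since always $Z\ge-\log2$,
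$$
\mathsf E^\theta_0[Z]\ge(1-2\zeta)(M-1)k\ell\,(R(\theta)-\epsilon/2)-\log(2J(M+1)).
$$
We have $R_j\le\alpha_{jj}\le\log(1/\delta)$. So we may choose $\zeta$ small and $M$ large, then $n_0$, and finally $\ell$ large, to get $\mathsf E^\theta_0[Z]\ge n(R(\theta)-\epsilon)$ for all $\theta$.

*Step 3. ARL and delay.* The frames are independent. Let $Z_a$ and $S_a$ be the values in frame $a$. As in [1, Lemma 1], put $\mathcal L_0=0$ and $\mathcal L_a=(\mathcal L_{a-1}+1)e^{Z_a}$. Then $\mathcal L_a\ge e^{S_a}$ for $a\ge1$, and $\mathcal L_a-a$ is a $\mathsf P_\infty$-supermartingale. By optional stopping, the expected number of frames before a false alarm is at least $e^\nu=\gamma$.

For any change-point and history, a complete post-change frame begins within $n$ samples. From then on, $S$ dominates a random walk with i.i.d. steps $Z\le\max_jG_j$. Wald's identity gives
$$
\mathrm{WADD}_\theta\le n+n\,\frac{\nu+\max_jG_j}{\mathsf E^\theta_0[Z]}.\qquad∎
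$$

**Theorem 2 (Optimal Delay).** *With feedback, there are Veto-CUSUM procedures with ARL at least $\gamma$ such that, uniformly in $\theta\in\Theta_1$,*
$$
\mathrm{WADD}_\theta\le(1+o(1))\frac{\log\gamma}{K_W(\theta)}.
$$
*If $\Theta_1$ is a single point, the same holds without feedback.*

*Proof.* Both $\mathsf{KL}$ and $\mathsf V$ are Lipschitz functions of $q(\theta,\tau)$, uniformly in $\tau$. Hence $K_W$ is $\rho$-Lipschitz, and it is bounded away from zero on $\Theta_1$.

Fix a small $\epsilon$. Take $\eta\le\eta_0$ so small that $K_W$ changes by at most $\epsilon$ over distance $\eta$, and take a finite $\eta/4$-net. For each $j$, choose $k$ sensing thresholds whose empirical measure attains (3) for $\theta_j$ within $\epsilon$. Let $\upsilon_j(s)$ attain the maximum in $\mathsf V(\theta_j,\tau_j(s))$.

With feedback, $R_j\ge K_W(\theta_j)-\epsilon$. Lemma 3 then gives $\mathrm{WADD}_\theta\le\nu/(K_W(\theta)-3\epsilon)+C$. Now let $\epsilon\to0$ sufficiently slowly as $\gamma\to\infty$. If $\Theta_1$ is a single point, take $J=1$, for which the two rates in (7) coincide. ∎

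*Remark 2.* If $\tau^\star$ maximizes $\mathsf{KL}(\theta,\cdot)$ and
$$
\mathsf V(\theta,\tau^\star)\ge K(\theta),\tag{8}
$$
then $K_W(\theta)=K(\theta)$, so the noise has no first-order cost. When the maximizer is unique, (8) is also necessary for this. The only feedback used is one label per frame, and its rate can be made to vanish by increasing $\ell$.

## IV. An Unknown Parameter Without Feedback

On a noiseless link, not knowing $\theta$ costs nothing to first order [1]. On a noisy link without feedback, the two ends may disagree about $\theta$. The sensor may be collecting weak evidence while the detector credits it with strong evidence. We measure the resulting loss by the *price*
$$
\mathcal E(W)=\inf\ \sup_{\theta\in\Theta_1}\ \limsup_{\gamma\to\infty}\Big(\frac{K(\theta)\,\mathrm{WADD}_\theta}{\log\gamma}-1\Big).
$$
The infimum is over families of procedures without feedback and with ARL at least $\gamma$. By Theorem 1, $\mathcal E(W)\ge0$.

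We add a regularity condition like (A2) and (A6) of [1].

**(A2)** The set $\mathcal T$ is an interval, and $q$ and $f$ are twice continuously differentiable. For every $\theta\in\Theta_1$, the maximizer $\tau^\star(\theta)$ of $\mathsf{KL}(\theta,\cdot)$ is unique and interior. At this point, $\partial_\tau^2\mathsf{KL}<0$ and $\partial_\tau q>0$.

Write $q^\star(\theta)=q(\theta,\tau^\star(\theta))$ for the optimal frequency of ones. The functions $q^\star$ and $K$ are continuous, and they are $C^1$ in the interior of $\Theta_1$. By compactness, there are $c_0,C>0$ such that for all $\theta$, all $\tau$ and all small $h\neq0$,
$$
K(\theta)-\mathsf{KL}(\theta,\tau)\ge c_0\big(q(\theta,\tau)-q^\star(\theta)\big)^2,\tag{9}
$$
$$
\mathsf{KL}(\theta,\tau^\star+h)\ge K(\theta)-Ch^2,\qquad \frac{q(\theta,\tau^\star+h)-q^\star(\theta)}h\ge c_0.\tag{10}
$$
In this section, the constants $C,c_0,c_1,c_2$ depend on the sampling model but not on $W$. The value of $C$ may change from line to line.

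**Lemma 4 (Two-Point Bound).** *Assume (A2). Let $K(\theta)\ge K(\theta')$ and $0\le\varepsilon\le1$. Suppose that a family of procedures without feedback has ARL at least $\gamma$ and satisfies $\limsup_\gamma K(\vartheta)\mathrm{WADD}_\vartheta/\nu\le1+\varepsilon$ for $\vartheta=\theta,\theta'$. Then there is a random pair $(u,u')$ in $[\delta,1-\delta]^2$ such that*
$$
\mathsf E\big[(u-q^\star(\theta))^2+(u'-q^\star(\theta'))^2\big]\le C\varepsilon,\tag{11}
$$
$$
K(\theta)\le(1+\varepsilon)\big(K(\theta')+\mathsf E\,\psi(u',u)\big).\tag{12}
$$

*Proof.* The change-point in (4) depends only on $\mathsf P_\infty$, so we use the same one for $\theta$ and $\theta'$.

*Step 1. The thresholds are nearly optimal.* Let $\vartheta\in\{\theta,\theta'\}$. Lemma 1 with $B'=B$ gives
$$
\mathbb E^\vartheta\sum_{t\le N}\big[K(\vartheta)-\mathsf{KL}(\vartheta,\tau_t)\big]\le K(\vartheta)\,\mathbb E^\vartheta N-\nu+o(\nu)\le\varepsilon\nu+o(\nu).
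$$
By (9),
$$
\mathbb E^\vartheta\sum_{t\le N}\big(q(\vartheta,\tau_t)-q^\star(\vartheta)\big)^2\le C\varepsilon\nu+o(\nu).\tag{13}
$$

*Step 2. Early stopping is rare.* Let $n_*=\lfloor(\nu-\nu^{2/3})/K(\theta)\rfloor$. Consider the log-likelihood ratio of $\mathbb P^\vartheta$ to $\mathbb P^\infty$ after $n_*$ samples. Its increments are bounded, and their conditional means are at most $K(\theta)$. By Chebyshev's inequality, it exceeds $\nu-\nu^{2/3}/2$ with $\mathbb P^\vartheta$-probability $o(1)$. A change of measure and (4) give
$$
\mathbb P^\vartheta(N\le n_*)\le o(1)+e^{\nu-\nu^{2/3}/2}\,m/\gamma=o(1).
$$
Hence (13) remains true for $\theta'$ with $n_*$ in place of $N$. Moreover,
$$
\mathbb E^\theta(N-n_*)^+=\mathbb E^\theta N-n_*+\mathbb E^\theta(n_*-N)^+\le C\varepsilon\nu+o(\nu).\tag{14}
$$

*Step 3. A forgery in which the sensor sees $\theta'$.* Let $u_t=q(\theta,\tau_t)$ and $u'_t=q(\theta',\tau'_t)$. Draw $(B'_t,Y_t)$ from the minimizer in $\psi(u'_t,u_t)$. Then draw $B_t$ from $Q_{u_t}(\cdot\mid Y_t)$. The pair $(B_t,Y_t)$ has law $Q_{u_t}$, so this is a forgery of $\theta$. By (1), the summand in (5) is
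$$
\mathsf{KL}(\theta',\tau'_t)+\psi(u'_t,u_t)\le K(\theta')+\psi(u'_t,u_t).
$$

Given the past, $B'_t=1$ with probability $u'_t$. Since there is no feedback, $\tau'_t$ does not depend on the outputs. Therefore $(\tau'_t)$ has the law that the thresholds have under $\mathbb P^{\theta'}$. Split the sum for $u'_t$ at time $n_*$ and use Steps 1 and 2. This gives
$$
\mathbb E\sum_{t\le N}\big[(u_t-q^\star(\theta))^2+(u'_t-q^\star(\theta'))^2\big]\le C\varepsilon\nu+o(\nu).
$$

Let $\lambda_\gamma$ be the expected occupation measure of $(u_t,u'_t)_{t\le N}$, divided by $\mathbb EN$. We have $1-o(1)\le K(\theta)\,\mathbb EN/\nu\le1+\varepsilon+o(1)$. Take $(u,u')$ to have the law of a weak limit point of $\lambda_\gamma$. The last display gives (11). Lemma 1 and the continuity of $\psi$ give (12). ∎

Combining Lemma 4 with Lemma 2(ii) and Jensen's inequality yields
$$
K(\theta)-K(\theta')\le C\varepsilon+C\min\{L\sqrt x,\ \chi x\},\qquad x=(q^\star(\theta)-q^\star(\theta'))^2+\varepsilon.\tag{15}
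$$

**Theorem 3 (When the Price Vanishes).** *Assume (A2).*

*(a) If $\mathcal E(W)=0$, then*
$$
K(\theta)-K(\theta')\le\psi\big(q^\star(\theta'),q^\star(\theta)\big)\qquad\text{for all }\theta,\theta'\in\Theta_1.\tag{16}
$$

*(b) Suppose that some $\upsilon\in\mathcal T$ satisfies $D(r_{q^\star(\theta)}\|r_{f(\upsilon)})\ge K(\theta)$ for all $\theta$. Then (16) is also sufficient for $\mathcal E(W)=0$.*

*(c) If $\nabla K\ne0$ at some interior point of $\Theta_1$, then $\mathcal E(W)\ge c_1/(1+\chi)^2>0$ for every link.*

*Proof.* (a) We may assume that $K(\theta)\ge K(\theta')$. Let $\varepsilon\to0$ in (11) and (12), using that $\psi$ is bounded and continuous.

(b) Take $k=1$, $\tau_j=\tau^\star(\theta_j)$ and $\upsilon_j=\upsilon$. Then $\alpha_{ij}\ge K(\theta_j)$ by (16), and $\beta_{ij}\ge K(\theta_j)$ by hypothesis. Apply Lemma 3 with $\epsilon,\eta\to0$, using that $K$ is $\rho$-Lipschitz.

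(c) If $\mathcal E(W)\ge1$, there is nothing to prove. Otherwise, take any $\varepsilon\in(\mathcal E(W),1]$. Let $\theta'$ be the given point, and let $\theta$ lie at a small distance $h$ from it in the direction of $\nabla K$. Then $K(\theta)-K(\theta')\ge c_2h$ and $|q^\star(\theta)-q^\star(\theta')|\le Ch$. By (15),
$$
c_2h\le C(1+\chi)(h^2+\varepsilon).
$$
Taking $h$ to be a small constant times $1/(1+\chi)$ gives $\varepsilon\ge c_1/(1+\chi)^2$. ∎

To find the size of the price at low noise, we assume that the threshold range is wide enough for a common veto.

**(A3)** Some $\upsilon\in\mathcal T$ satisfies $\mathrm{kl}(q^\star(\theta),f(\upsilon))>K(\theta)$ for all $\theta\in\Theta_1$.

Under (A3), condition (8) holds for $\mathrm{BSC}(p)$ and all $\theta$ once $p$ is small. The loss is then exactly zero if there is feedback or if $\theta$ is known.

**Theorem 4 (Price at Low Noise).** *Assume (A2) and (A3), and write $\mathcal E(p)=\mathcal E(\mathrm{BSC}(p))$. The following hold as $p\to0$.*

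*(a) Always $\mathcal E(p)=O(1/\log^2(1/p))$. If two parameters have the same $q^\star$ but different $K$, then*
$$
\mathcal E(p)=\Theta\big(1/\log^2(1/p)\big).
$$

*(b) Suppose that $|K(\theta)-K(\theta')|\le\Lambda|q^\star(\theta)-q^\star(\theta')|$ on $\Theta_1$ for some $\Lambda$. Then $\mathcal E(p)=O(p^2)$. If also $\nabla K\neq0$ at some interior point, then*
$$
\mathcal E(p)=\Theta(p^2).
$$

*Proof.* *Step 1. Lower bounds.* For (a), apply (15) to the two given parameters, with $\varepsilon\in(\mathcal E(p),1]$ as above. Here $x=\varepsilon$, so a positive constant is at most $C\log(1/p)\sqrt\varepsilon$. For (b), use Theorem 3(c) and $\chi\le1/p$.

*Step 2. A dithered codebook.* Given a net $\theta_1,\ldots,\theta_J$, let $k=2^J$ and index the slots by $s\in\{\pm1\}^J$. For a small $h$ with $c_0h\ge ep$, set
$$
\tau_j(s)=\tau^\star(\theta_j)+hs_j,\qquad\upsilon_j(s)=\upsilon.
$$
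By (10), $\alpha_{jj}\ge K(\theta_j)-Ch^2$.

Let $i\ne j$ and $\Delta=|q^\star(\theta_j)-q^\star(\theta_i)|$. In a quarter of the slots, the two dithers push $q_i(s)$ and $q_j(s)$ away from each other. In those slots, (10) gives $|q_i(s)-q_j(s)|\ge\Delta+2c_0h$. By Lemma 2(iii),
$$
\alpha_{ij}\ge K(\theta_i)-Ch^2+\frac{\Delta+2c_0h}{8}\log\frac{c_0h}{ep}.\tag{17}
$$

*Step 3. Choice of the amplitude.* For (a), take $h=8\max K/(c_0\log(1/p))$. For small $p$, the last term in (17) is then at least $\max K$. For (b), take $h=e^{1+8\Lambda}p/c_0$. The last term is then at least $\Lambda\Delta\ge K(\theta_j)-K(\theta_i)$. In both cases, $\alpha_{ij}\ge K(\theta_j)-Ch^2$.

As $p,h\to0$, the numbers $\beta_{ij}$ approach $\mathrm{kl}(q^\star(\theta_j),f(\upsilon))$, uniformly over all nets. By (A3) and compactness, $\beta_{ij}\ge K(\theta_j)$ for small $p$. Therefore $R_j\ge K(\theta_j)-Ch^2$, with $C$ independent of the net. For each fixed small $p$, Lemma 3 with $\epsilon,\eta\to0$ gives $\mathcal E(p)\le Ch^2$. ∎

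*Remark 3.* For a scalar parameter in an interval, case (b) applies whenever $dq^\star/d\theta$ does not vanish. The frequency of ones then tells the detector how much evidence the bits carry. For $d\ge2$, the exact order in case (a) holds whenever $\nabla K$ and $\nabla q^\star$ are linearly independent at an interior point. The sensor must then convey the strength of its evidence by moving off the best threshold. An offset $h$ costs order $h^2$ and buys protection of order $h\log(h/p)$, which explains both rates.

## V. Examples

The numbers below are evaluations of the formulas above, not simulation results. The link is $\mathrm{BSC}(p)$.

### A. Gaussian Distribution With a Change in Mean

Let the change be from $\mathcal N(0,1)$ to $\mathcal N(\theta,1)$, with $\mathcal T=[-3,3]$. For the value $\theta=0.5$ used in [1], we have $\tau^\star\approx0.40$, $q^\star\approx0.459$ and $K\approx0.0796$.

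- At $p=0.32$, $\mathsf V(\theta,\tau^\star)\approx0.0806$. So (8) holds for all $p\le0.32$.
- At $p=0.3$, $K_{\rm det}\approx0.0125$. Any fixed threshold has a first-order delay at least about 6.4 times the optimum.
- At $p=0.4$, the threshold $\tau=-0.5$ shows that $K_W\ge0.057$, while $K_{\rm det}\approx0.0031$.

We next verify the hypotheses of Theorem 4(b) for small unknown shifts. With $\phi$ and $\Phi$ the standard normal density and distribution function,
$$
\mathsf{KL}(\theta,\tau)=\iint_{0\le s\le t\le\theta}\frac{\phi(\tau-t)\,\phi(\tau-s)}{\Phi(\tau-s)\,\Phi(s-\tau)}\,dt\,ds .
$$
Thus $\mathsf{KL}/\theta^2$ extends smoothly to $\theta=0$, where it equals $\phi(\tau)^2/(2\Phi(\tau)\Phi(-\tau))$. Pólya's inequality $4\Phi(\tau)\Phi(-\tau)\ge e^{-2\tau^2/\pi}$ [16] shows that this function has a unique, nondegenerate maximum at $0$. Hence (A2) holds for small $\theta>0$. So does (A3), with $\upsilon=3$.

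Expanding the integrand gives, for a constant $c$,
$$
\pi\,\mathsf{KL}/\theta^2=1-\big(1-\tfrac2\pi\big)\tau^2+\big(1-\tfrac4{3\pi}\big)\theta\tau+c\,\theta^2+O\big((|\theta|+|\tau|)^4\big).
$$
Therefore $d\tau^\star/d\theta\to(3\pi-4)/(6\pi-12)\approx0.79$ as $\theta\to0$. Since $q^\star=\Phi(\tau^\star-\theta)$, its derivative is nonzero for small $\theta$, as is that of $K$. So $\mathcal E(p)=\Theta(p^2)$ on every nondegenerate compact interval of sufficiently small positive shifts.

### B. Gaussian Distribution With a Change in Mean and Variance

Let the post-change law be $\mathcal N(a,\sigma^2)$. Let $\Theta_1$ be a small closed ball around $(a^\circ,1)$, where $a^\circ>0$ is small. Conditions (A2) and (A3) persist on this ball. With $z=(\tau-a)/\sigma$, $q=\Phi(z)$ and $f=\Phi(\tau)$, the equation $\partial_\tau\mathsf{KL}=0$ reads
$$
\sigma=\frac{f(1-f)\,\phi(z)}{(q-f)\,\phi(\tau)}\log\frac{q(1-f)}{f(1-q)}.
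$$

Fix $z$ at its optimal value for the center of the ball, and vary $\tau$ slightly. This equation and $a=\tau-\sigma z$ define a curve in $\Theta_1$. By (A2), the critical point $\tau$ is the maximizer along the curve. There $q^\star=\Phi(z)$ is constant, while $K=\mathrm{kl}(\Phi(z),\Phi(\tau))$ is strictly monotone in $\tau$.

Hence $\mathcal E(p)=\Theta(1/\log^2(1/p))$. Any uncertainty about the variance, however small, changes the order of the price.

### C. Poisson Distribution

Theorems 1 and 2 allow finite threshold sets. Let the mean change from $2$ to $2.75$, as in [1], and take $\mathcal T=\{0,\ldots,8\}$. Then $\tau^\star=2$ and $K\approx0.0811$. Condition (8) holds for all $p\le0.31$. At $p=0.3$ we have $K_{\rm det}\approx0.0123$, so the optimal first-order delay is about 6.6 times smaller than that of the best fixed threshold.

## VI. Conclusion and Discussion

We found the optimal first-order delay for 1-bit change detection across a noisy link, when the post-change parameter is known or feedback is available. Threshold adaptation alone can remove the whole first-order effect of substantial channel noise. When the parameter is unknown and there is no feedback, the optimality proved in [1] fails on every noisy link for regular continuous families. We determined the order of the loss in the two main cases.

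Several questions remain open. We have not found the constants in Theorem 4, or the full set of achievable delay profiles when the criterion of Theorem 3 fails. The results are first-order in $\log\gamma$, and Algorithm 1 uses long frames, so its gain at moderate $\gamma$ remains to be assessed. It would also be natural to treat several sensors that share one channel.

## References

[1] L. Xie and M. Cardone, "Quickest change detection in parametric models with 1-bit measurements," arXiv:2608.18391, 2026.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, 2024.

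[6] Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, "Learning where to look: UCB-driven controlled sensing for quickest change detection," arXiv:2603.28563, 2026.

[7] P. Liu, J. Guo, Z. Wang, X. Zhang, and N. Chen, "FAST: Functional adaptive sensing and testing for quickest change detection," arXiv:2611.22581, 2026.

[8] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] "Quickest change point detection with measurements over a lossy link," arXiv:2510.25604, 2025.

[10] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over discrete memoryless channels," arXiv:1802.07665.

[11] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] Y. H. Ling and J. Scarlett, "Optimal rates of teaching and learning under uncertainty," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

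[13] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[14] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.*, vol. 2, 2024.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] G. Pólya, "Remarks on computing the probability integral in one and two dimensions," in *Proc. Berkeley Symp. Math. Statist. Probab.*, 1949.
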